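# Learning Misspecified Mixtures with Extra Components: Doubling Is Necessary and Sufficient for the Fast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaïffas and Lecué [7] showed that an aggregate of two dictionary elements can compete with the best single element at the fast rate $1/n$, which no rule selecting one element can do. In this paper we determine the corresponding number when the competitor is the best mixture of $k$ components. The data need not follow the model, the learner outputs at most $\ell$ components, and regret is measured in expected log-likelihood. We show that the minimax regret has order $n^{-1/2}$ for $\ell=k$, order $n^{-2/3}$ for every $k<\ell<2k$, and order $1/n$ for $\ell\ge 2k$. For Gaussian location mixtures with $k\ge4$, in dimension at least $k-1$, this holds up to logarithmic factors. For large finite dictionaries it holds for all $k\ge2$, with the exact dependence on the dictionary size. A two-stage likelihood method attains all three rates. In contrast, maximum likelihood can remain at $n^{-2/3}$ for any fixed $\ell\ge 2k$. We obtain the same three rates for sparse aggregation in regression.

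## 1 Introduction

Most guarantees for mixture models assume that the model generated the data. In applications a mixture is usually an approximation, and a natural goal is to predict as well as the best mixture of $k$ components. The obstacle is that these mixtures do not form a convex set. Two of them can be nearly tied, and an estimator that must choose between them pays a regret of order $n^{-1/2}$ on $n$ examples [8, 9]. The same obstacle is known for $k$-means [2]. The rate $1/n$ can be recovered under margin or compatibility conditions [4, 10], or by averaging many mixtures [3, 8, 14]. The conditions are hard to check, and an average of many mixtures is no longer a small model.

An important step was the star algorithm of Audibert [1], which attains the fast rate by combining only two candidates. Gaïffas and Lecué [7] asked how few dictionary elements an optimal aggregate can use. They showed that the answer is two when the competitor is a single element. The star algorithm was later extended to general classes [12] and to the logarithmic loss [18]. Applied to mixtures of $k$ components, it outputs $2k$ components.

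For $k\ge2$ these results place the required number anywhere between $k+1$ and $2k$. To our knowledge, nothing beyond the bounds $1/n$ and $n^{-1/2}$ was known for fewer than $2k$ components without further conditions. The theory of greedy mixture fitting [11, 15] does not decide the question, since its bounds contain an approximation term that does not vanish for fixed $\ell$.

In this paper we show that the answer is exactly $2k$, and we find the rate for every smaller number. The first extra component improves the rate from $n^{-1/2}$ to $n^{-2/3}$. The next $k-2$ leave the exponent unchanged. The last one improves the rate to $1/n$.

The hardest part is the lower bound for Gaussian mixtures. The learner may move or split components freely, so the data must make all such changes unprofitable. We construct $2k-1$ weighted points whose likelihood is maximized, among all Gaussian location mixtures, exactly on a segment. The endpoints of the segment have $k$ components each, and its interior points have $2k$. The construction uses Lindsay's geometry of mixture likelihoods [13] and the extra mode of a sum of Gaussians centered on a simplex [5]. Soloff, Guntuboyina and Sen [16] used this extra mode, for a triangle, to show that the nonparametric maximum likelihood estimator need not be unique.

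Section 2 gives the estimator and the main theorems. Sections 3 and 4 develop the propositions from which they follow. Section 5 illustrates the theory with maximum likelihood and with regression, and Section 6 discusses what remains open. The supporting proofs are collected in the appendix.

## 2 Two-stage likelihood with optimal regret

### 2.1 Model and algorithm

Let $X_1,\dots,X_n$ be independent examples from an arbitrary distribution $P$ on a set $\mathcal X$. Let $\mathcal Q$ be a family of densities, positive on $\mathcal X$, such that for some $B\ge1$
$$|\ln q(x)-\ln q'(x)|\le B\qquad(q,q'\in\mathcal Q,\ x\in\mathcal X).\tag{2.1}$$
Let $\mathcal M_k$ be the set of mixtures of at most $k$ members of $\mathcal Q$. Mixtures also satisfy (2.1). With $L(f)=E\ln f(X)$, define
$$\operatorname{Reg}(f)=\sup_{f^*\in\mathcal M_k}L(f^*)-L(f),\qquad 
\mathcal R_n(k,\ell)=\inf_{\hat f}\sup_P E\operatorname{Reg}(\hat f).$$
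The infimum is over all estimators, possibly randomized, that output at most $\ell$ components and their weights. For $\ell>k$ the regret can be negative.

We consider two kinds of family.

*Gaussian mixtures.* Here $\mathcal X$ is the ball of radius $R\ge1$ in $\mathbb R^d$. The components are $\varphi(x-\theta)$, where $\varphi$ is the standard normal density. Projecting a mean onto a closed convex set containing the support of $P$ does not decrease the density on that support. Hence neither the learner nor the competitor loses by taking $|\theta|\le R$, and (2.1) holds with $B=2R^2$.

*Dictionaries.* Here $\mathcal Q$ has at most $M$ members, and $B=\ln3$.

Let $L_n$ be the average log-likelihood of the sample, and let $s=\min(\ell-k,k)$.

> **Algorithm 1. Two-stage likelihood**
>
> **Input:** examples $X_1,\dots,X_n$ and integers $k,s$.
>
> **Output:** a mixture $\hat f$ of at most $k+s$ components.
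>
> 1. Let $\hat f_1$ maximize $L_n$ over $\mathcal M_k$. If $s=0$, output $\hat f=\hat f_1$.
> 2. Otherwise, output a maximizer $\hat f$ of $L_n$ over $\{(1-t)\hat f_1+tg:\ t\in[0,1],\ g\in\mathcal M_s\}$.

We assume that the maxima are attained, as they are in both cases above. For $s=k$ this is the star algorithm. For $s=1$ the second stage is one greedy insertion, as in [11].

### 2.2 Notation

- $Ph$ and $P_nh$ are the population and sample means of $h$.
- $\sigma=s/k$ is the relative number of extra components.
- $\psi(z)=\min(z^2,|z|)$.
- $N$ is the size of a $1/n$-net of $\mathcal Q$ for the distance $\sup_{\mathcal X}|\ln q-\ln q'|$.
- $r=\frac Bn\big(k\ln(2BNkn)+\ln\frac1\delta\big)$, where $\delta\in(0,1)$ is the failure probability.
- $W_1$ is the Wasserstein distance of order one.
- $c$ and $C$ are positive constants that may change between lines. They are universal unless subscripts or the text indicate otherwise.
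- The rate exponent is
$$\gamma=\begin{cases}1/2,&\ell=k,\\ 2/3,&k<\ell<2k,\\ 1,&\ell\ge2k.\end{cases}$$

### 2.3 Main results

**Theorem 1.** Fix $P$ and $f^*\in\mathcal M_k$. If $1\le s\le k$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies
$$L(f^*)-L(\hat f)\le C\left[\frac ks\,r+\Big(\frac{k-s}{s}\Big)^{1/3}r^{2/3}\right].$$
If $s=0$, the bound is $C\sqrt{Br}$.

The rates for $s=0$ and $s=k$ are the known ones discussed above. The intermediate rate is new. The next two theorems show that no estimator improves on it.

**Theorem 2.** Consider Gaussian mixtures, and suppose that:

1. the number of components is $k\ge4$;
2. the dimension is $d\ge k-1$;
3. the radius satisfies $R^2\ge k+2$;
4. the number of examples is $n\ge C_k$.

Then for every $\ell\ge k$,
$$c_k\,n^{-\gamma}\le\mathcal R_n(k,\ell)\le C_{k,d,R}\Big(\frac{\ln n}{n}\Big)^{\gamma}.$$

**Theorem 3.** Let $k,M\ge2$ and $C_k\ln M\le n\le M$. For every $\ell\ge k$, the supremum over dictionaries satisfies
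$$c_k\Big(\frac{\ln M}{n}\Big)^{\gamma}\le\sup_{\mathcal Q}\mathcal R_n(k,\ell)\le C_k\Big(\frac{\ln M}{n}\Big)^{\gamma}.$$

### 2.4 Sketch of the proof

Suppose that two mixtures of $k$ components are nearly tied and lie at distance $\rho$. Choosing the wrong one costs about $\rho/\sqrt n$. Their midpoint gains about $\rho^2$, so with $2k$ components the net loss is at most of order $1/n$.

With fewer components we can add only a part of the second mixture to the first. A step of size $t$ then gains about $t\rho^2-t^2$, whose maximum has order $\rho^4$. The largest value of $\rho/\sqrt n-\rho^4$ has order $n^{-2/3}$. The upper bound makes this calculation uniform. The lower bounds give distributions for which no use of fewer than $2k$ components gains more than order $\rho^4$.

## 3 Basic facts

We begin with the function $\psi$, which measures the curvature of the logarithmic loss.

**Lemma 1.** For real $z,z'$:

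- (a) $\psi(z+z')\le4\psi(z)+4\psi(z')$, and $z^2\le B\psi(z)$ if $|z|\le B$.
- (b) $\ln\cosh(z/2)\ge\psi(z)/10$ and $e^z-1-z\ge\psi(z)/3$.

**Proposition 1 (Partial steps).** Let $f$ be a mixture and let $f^*=\sum_{j=1}^kw_jq_j$. Let $J$ be a uniformly random $s$-subset of $\{1,\dots,k\}$, and put
$$f_J=f+t\sum_{j\in J}w_j(q_j-f),\qquad 0<t\le t_0=1/1536.$$
At every point of $\mathcal X$, with $u=f^*/f$,
$$E_J\ln\frac{f_J}{f}\ge t\sigma\Big[\ln u+\frac{\psi(\ln u)}6-289\,t(1-\sigma)\Big].$$

This is a variant of the sampling argument used for greedy approximation [11]. Its constants do not depend on $B$, and its error term vanishes at $s=k$.

**Proposition 2 (Deviations).** Fix $f^*\in\mathcal M_k$ and $\lambda\in(0,1/2]$. With probability at least $1-\delta$, for all $f\in\mathcal M_{2k}$ the function $h=\ln(f^*/f)$ satisfies
$$Ph\le P_nh+2\lambda P_n\psi(h)+Cr/\lambda.$$

The last fact describes the mean-field Potts model at its transition point. For $m\ge3$ let $H=\{z\in\mathbb R^m:\sum_iz_i=0\}$, let $v_i=e_i-\frac1m\mathbf 1$, and put
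$$F_\beta(z)=e^{-|z|^2/2}\,\frac1m\sum_{i=1}^me^{\sqrt\beta\,z_i},\qquad z\in H.$$

**Proposition 3 (Ellis and Wang [6]).** Let
$$\beta_c=\frac{2(m-1)}{m-2}\ln(m-1),\qquad a_c=\sqrt{\beta_c}\,\frac{m-2}{m-1}.$$
Then $\beta_c<m$. The maximum of $F_{\beta_c}$ is $1$, and it is attained exactly at $0,a_cv_1,\dots,a_cv_m$. The Hessian is negative definite at these points.

Thus a sum of $m$ Gaussians can have $m+1$ modes of equal height.

## 4 Key steps of the proof

### 4.1 The two stages

**Proposition 4.** Let $s\ge1$ and $f^*\in\mathcal M_k$. Put $h=\ln(f^*/\hat f)$ and $A=L_n(\hat f)-L_n(f^*)$. Then $A\ge0$, and for every $t\in(0,t_0]$,
$$P_n\psi(h)\le\frac{44A}{t\sigma}+7000\,t(1-\sigma).$$

If the output is far from a competitor, it must therefore fit the sample noticeably better than that competitor.

### 4.2 A dictionary of groups

Take $m$ groups of sizes $k_1,\dots,k_m\le K$. An observation consists of signs $\xi_i$ and $\zeta_{ij}$, for $i\le m$ and $j\le k_i$. Let $\mu$ be the uniform distribution on these signs, and let $\bar\zeta_i$ be the average of the $\zeta_{ij}$ in group $i$. For $0<\eta\le\rho\le1/4$, define densities with respect to $\mu$ by
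$$q_{ij}=1+\rho\xi_i+\tfrac18(\zeta_{ij}-\bar\zeta_i).$$
Their values lie in $[1/2,3/2]$. The uniform mixture of group $i$ is $f^{(i)}=1+\rho\xi_i$. Let $P_a$ have density $1+\eta\xi_a$, and let $L_a$ be its expected log-likelihood.

Call a group *complete* in a mixture if all its members have positive weight.

**Proposition 5.** Suppose that $f$ has at most $K$ components and at most one complete group. Let $b$ be this group, with $b=1$ if there is none. Let $\tau$ be the total weight of the incomplete groups. Then for every $a$,
$$L_a(f^{(a)})-L_a(f)\ge\eta\rho\,\mathbf 1\{b\ne a\}-4\rho^2\tau+c_K\tau^2.$$

Incomplete groups can thus gain at most $4\rho^4/c_K$.

### 4.3 Two Gaussian mixtures with the same likelihood

In Sections 4.3 and 4.4, and in their proofs, $k\ge4$ and constants may depend on $k$. Put $m=k-1$ and write points of $\mathbb R^{k-1}=H\times\mathbb R$ as $(z,y)$. *Reflection* means $y\mapsto-y$. For a mixing distribution $G$, let $f_G=\int\varphi(\cdot-\theta)\,dG(\theta)$. Let $\mathcal B$ be the ball of radius $\sqrt{k+2}$.

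**Proposition 6.** There exist

- a set $S\subset\mathcal B$ of $2k-1$ points containing the origin, with weights $\alpha_x>0$, both invariant under reflection, and
- a distribution $G^+$ with $k$ atoms, whose reflection $G^-$ has disjoint support,

such that the following hold, with $f^\pm=f_{G^\pm}$.

- (a) The function $D(\theta)=\sum_{x\in S}\alpha_x\varphi(x-\theta)$ has maximum $1$. It is attained exactly on the set $\Theta\subset\mathcal B$ of the $2k$ atoms, and the Hessian is negative definite there.
- (b) $f^+=f^-$ on $S$, and the matrix $\Phi=(\varphi(x-\theta))_{x\in S,\theta\in\Theta}$ has rank $2k-1$.
- (c) $\partial_yf^+(0)>0$.

Define $P_0(\{x\})=\alpha_xf^+(x)$ for $x\in S$. Its total mass is $\int D\,dG^+=1$, and it is invariant under reflection. Let $L_0$ be its expected log-likelihood, and put
$$\Gamma(G)=L_0(f^+)-L_0(f_G).$$
Let $b(G)\in\{+,-\}$ minimize $W_1(G,G^b)$.

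**Proposition 7.** If $G$ has at most $2k-1$ atoms, all in $\mathcal B$, then $\Gamma(G)\ge0$ and
$$W_1(G,G^{b(G)})\le C\sqrt{\Gamma(G)}.$$

A good fit with fewer than $2k$ components must therefore be close to one of the two mixtures.

### 4.4 Breaking the tie

Let $p=P_0(\{0\})$. Form $P_{\rho,\eta}$ by moving this mass to the points $(0,\pm\rho)$, with masses $p(1\pm\eta)/2$.

**Proposition 8.** There are constants $\rho_0,\Gamma_0,c_1,C_1>0$ with the following property. Let $0<|\eta|\le\rho\le\rho_0$, let $G$ be as in Proposition 7, and write $b=b(G)$ and $\Gamma=\Gamma(G)$. Under $P_{\rho,\eta}$:

- (a) $\operatorname{Reg}(f_G)\ge c_1|\eta|\rho\,\mathbf 1\{b\ne\operatorname{sign}\eta\}+\Gamma-C_1\rho^2\sqrt\Gamma$.
- (b) If $G$ has at most $k$ atoms, $\Gamma\le\Gamma_0$ and $b\neq\operatorname{sign}\eta$, then $\operatorname{Reg}(f_G)\ge c_1|\eta|\rho$.

The three theorems now follow.

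*Proof of Theorem 1.* Let $s\ge1$ and $h=\ln(f^*/\hat f)$, so that $P_nh=-A$. Fix $t\le t_0$. Proposition 2 with $\lambda=t\sigma/88$ and Proposition 4 give
$$Ph\le-A+A+Ct^2\sigma(1-\sigma)+\frac{Cr}{t\sigma}.$$
Choose
$$t=\min\Big\{t_0,\ \Big(\frac{r}{\sigma^2(1-\sigma)}\Big)^{1/3}\Big\},$$
with $t=t_0$ when $\sigma=1$. Then $t^2\sigma(1-\sigma)\le r/(t\sigma)$, and
$$\frac r{t\sigma}\le\frac r{t_0\sigma}+\Big(\frac{1-\sigma}\sigma\Big)^{1/3}r^{2/3}.$$

For $s=0$ we have $P_nh\le0$ and $\psi(h)\le B$. If $r\le B/4$, use Proposition 2 with $\lambda=\sqrt{r/B}$. Otherwise use $Ph\le B$. $\square$

*Proof of Theorem 2.* We may take $N\le(1+4R^2n)^d$. The upper bound follows from Theorem 1 with $\delta=1/n$, since the regret never exceeds $B$.

For the lower bound with $\ell<2k$, embed $\mathbb R^{k-1}$ in $\mathbb R^d$. Project the estimator's means onto $\mathcal B$, which does not increase its regret. Let $\eta=\pm1/(4\sqrt n)$, with a uniformly random sign. The Kullback–Leibler divergence between the two laws of the sample is at most $3n\eta^2=3/16$. By Pinsker's inequality their total variation distance is at most $1/2$. Thus $b\ne\operatorname{sign}\eta$ with probability at least $1/4$.

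Proposition 8(a) now gives
$$E\operatorname{Reg}\ge\frac{c_1\rho}{16\sqrt n}-\frac{C_1^2\rho^4}4.$$
Take $\rho=c_0n^{-1/6}$ with $c_0$ small. The right side is then at least $c_kn^{-2/3}$.

If $\ell=k$, instead fix $\rho\le\rho_0$ with $C_1\rho^2\le\sqrt{\Gamma_0}/2$. The regret is now nonnegative. When $b$ is wrong, it is at least $c_1|\eta|\rho$ if $\Gamma\le\Gamma_0$, and at least $\Gamma_0/2$ otherwise. This gives $c_kn^{-1/2}$.

Finally, let $\ell$ be arbitrary, and let $X=\pm e_1$ have mean $\nu=\eta e_1$. By Hoeffding's lemma, for every $\theta$,
$$E\frac{\varphi(X-\theta)}{\varphi(X-\nu)}=Ee^{\langle\theta-\nu,X-\nu\rangle-|\theta-\nu|^2/2}\le1.$$
By Jensen's inequality, no mixture beats $\varphi(\cdot-\nu)$, so all regrets are nonnegative. This density beats $\varphi$ by $\eta^2/2$. Hence every mixture $f$ satisfies
$$\operatorname{Reg}_\eta(f)+\operatorname{Reg}_{-\eta}(f)=\eta^2+2\operatorname{Reg}_0(f)\ge\eta^2.$$
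The same total variation bound shows that one of the two expected regrets is at least $\eta^2/4$. $\square$

*Proof of Theorem 3.* The upper bound is Theorem 1 with $N=M$ and $\delta=1/n$.

For the lower bound take $m=\lfloor M/k\rfloor$ groups of size $k$, with $K=2k$ and $\eta^2=(\ln m)/(4n)$. If $C_k$ is large, then $m\ge16$, $\ln m\ge\frac12\ln M$, and $\eta$ is small enough for the choices below. Let $a$ be uniform. Since $\mathrm{KL}(P_a\|\mu)\le\eta^2$, Fano's inequality [17] shows that every estimate of $a$ errs with probability at least $1/2$.

If $\ell<2k$, at most one group is complete. Proposition 5 gives
$$E\operatorname{Reg}\ge\eta\rho/2-4\rho^4/c_K.$$
With $\rho^3=c_K\eta/16$, this is at least $c_k\eta^{4/3}$.

If $\ell=k$, then $\tau\in\{0,1\}$. With $\rho=\min(1/4,\sqrt{c_K}/2)$ we obtain $E\operatorname{Reg}\ge\eta\rho/2$.

For arbitrary $\ell$ take $\rho=\eta$. The regret is then the Kullback–Leibler divergence from $P_a$ to the output. Distinct $P_a$ are at total variation distance $\eta/2$. When the one nearest to the output is wrong, Pinsker's inequality gives regret at least $\eta^2/8$. Hence $E\operatorname{Reg}\ge\eta^2/16$. $\square$

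## 5 Illustrations

### 5.1 Fitting all components at once

One might expect that maximizing the likelihood over all of $\mathcal M_{2k}$ does at least as well as Algorithm 1. It can do worse.

**Proposition 9.** Fix $k\ge2$ and $\ell\ge2k$. For all large $n$ there are a dictionary of $k+\ell$ densities and a distribution $P$ such that every maximizer $\tilde f$ of $L_n$ over $\mathcal M_\ell$ satisfies
$$E\operatorname{Reg}(\tilde f)\ge c_\ell\,n^{-2/3}.$$

The maximizer may spend all its components on a slightly inferior solution, leaving none for hedging. Keeping the first stage fixed prevents this.

### 5.2 Sparse aggregation in regression

Let $Y\in[-1,1]$, and let $\mathcal Q$ be a dictionary of at most $M$ functions with values in $[-1,1]$. Let $\mathcal M_k$ consist of the convex combinations of at most $k$ of them, and put $L(f)=-E(Y-f(X))^2$.

**Proposition 10.** Theorem 3 also holds in this setting, and Algorithm 1 attains its upper bound.

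So the number two in [7] becomes exactly $2k$ for $k$-sparse competitors.

## 6 Discussion

Under misspecification, the minimax regret of a mixture estimator takes three different orders as the number of components grows. The fast rate begins at exactly twice the size of the competitor.

Several questions remain. Our bounds do not match in their dependence on $k$, and the Gaussian bounds differ by a logarithmic factor. The Gaussian lower bound assumes identity covariances, and it does not cover $k=2,3$ or dimensions below $k-1$. Finally, Algorithm 1 requires global maximization in both stages, and we make no claim about its running time.

## Appendix: Proofs

*Proof of Lemma 1.* The function $\psi$ is even, increases on $[0,\infty)$, and satisfies $\psi(2z)\le4\psi(z)$. This gives the first claim of (a), and the second is immediate. For $|z|\le1$,
$$\ln\cosh(z/2)\ge\ln(1+z^2/8)\ge z^2/9,\qquad e^z-1-z\ge z^2/2+z^3/6\ge z^2/3.$$
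Both functions in (b) are convex and vanish at zero, which gives the linear bounds for $|z|>1$. $\square$

*Proof of Proposition 1.* Put $a_j=w_jq_j/f$, so that $\sum_ja_j=u$. Then $f_J/f=1+tZ$, where $Z=\sum_{j\in J}(a_j-w_j)\ge-1$. We have $EZ=\sigma(u-1)$. The triangle inequality in $L^2$ gives $\operatorname{Var}Z\le\sigma(1-\sigma)(u+1)^2$.

Suppose that $u\le16$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$E\ln(1+tZ)\ge t\sigma\big[u-1-t(u-1)^2-289\,t(1-\sigma)\big].$$
By Lemma 1, $u-1\ge\ln u+\psi(\ln u)/3$. Also $(u-1)^2\le256\,\psi(\ln u)$, as one checks separately for $|\ln u|\le1$ and $|\ln u|>1$. The claim follows because $256t\le1/6$.

Suppose that $u>16$. The variables $U=\sum_{j\in J}w_j$ and $V=\sum_{j\in J}a_j/u$ lie in $[0,1]$ and have mean $\sigma$. Moreover, $1+tZ\ge(1-tU)(1+tuV)$. By concavity of the logarithm,
$$E\ln(1+tZ)\ge\sigma[\ln(1+tu)-2t],\qquad \ln(1+tu)\ge4t\ln(1+u/4)\ge2t\ln u.$$
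Finally, $2\ln u-2\ge\frac76\ln u=\ln u+\psi(\ln u)/6$. $\square$

*Proof of Proposition 2.* Write $f=\sum_{j=1}^{2k}w_jq_j$. Round each $w_j$ up to the nearest number $\tilde w_j$ of the form $e^{-i/n}$, with $i$ an integer between $0$ and $\lceil n(B+\ln(2kn))\rceil$. Then
$$w_j\le\tilde w_j\le e^{1/n}w_j+\frac{e^{-B}}{2kn}.$$
Since $q_j\le e^Bf$, we get $f\le\sum_j\tilde w_jq_j\le e^{2/n}f$. Next replace each $q_j$ by a point of the net. For each possible result of this rounding, keep one mixture that produces it. This gives a subset of $\mathcal M_{2k}$, of log-cardinality at most $Ck\ln(2BNkn)$, that approximates every $\ln f$ uniformly within $6/n$.

Let $f'$ be a member of this subset. Put $h'=\ln(f^*/f')$ and $\kappa=\lambda/B$. Since $|\kappa h'|\le1/2$,
$$Pe^{-\kappa h'-\kappa^2h'^2}\le1-\kappa Ph'\le e^{-\kappa Ph'}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all these functions satisfy
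$$Ph'\le P_nh'+\kappa P_nh'^2+Cr/\lambda.$$
If $|h-h'|\le6/n$, then $h'^2\le2B\psi(h)+72/n^2$. The rounding errors are absorbed in $Cr/\lambda$. $\square$

*Proof of Proposition 3.* Ellis and Wang [6, Section 2] determine the global minimizers of $\frac\beta2|u|^2-\ln\sum_ie^{\beta u_i}$ on $\mathbb R^m$. At $\beta=\beta_c$ they are $\frac1m\mathbf 1$ and the $m$ points $\frac1m\mathbf 1+\frac{m-2}{m-1}v_i$. Substituting $u=z/\sqrt\beta+t\mathbf 1$ turns this function into $-\ln F_\beta(z)$ plus a function of $t$. This gives the maximizers, and $F_\beta(0)=1$.

The inequality $\beta_c<m$ is $2\ln x<x-1/x$ at $x=m-1$. The Hessian of $\ln F_\beta$ is $\beta(\operatorname{diag}\pi-\pi\pi^\top)-I$ on $H$, where $\pi$ is the probability vector with $\pi_i\propto e^{\sqrt\beta z_i}$. At zero, the matrix in parentheses equals $I/m$ on $H$. At $a_cv_1$ we have $\pi_1=(m-1)/m$, and its eigenvalues on $H$ are $1/m$ and $1/(m(m-1))$. The Hessians are therefore negative definite. $\square$

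*Proof of Proposition 4.* Let $A_1=L_n(\hat f)-L_n(\hat f_1)$. The two maximizations give $0\le A_1\le A$.

The midpoint of $\hat f$ and $\hat f_1$ is feasible in the second stage. Therefore
$$L_n(\hat f)\ge\frac{L_n(\hat f)+L_n(\hat f_1)}2+P_n\ln\cosh\Big(\frac12\ln\frac{\hat f}{\hat f_1}\Big).$$
By Lemma 1, $P_n\psi(\ln(\hat f/\hat f_1))\le5A$.

Each mixture $f_J$ of Proposition 1, with $f=\hat f_1$, is also feasible. With $\Delta=P_n\psi(\ln(f^*/\hat f_1))$, this gives
$$A_1\ge t\sigma\big[A_1-A+\Delta/6-289\,t(1-\sigma)\big].$$
Since $t\sigma\le1$, it follows that $\Delta\le6A/(t\sigma)+1734\,t(1-\sigma)$. Lemma 1(a) combines the two bounds. $\square$

*Proof of Proposition 5.* Let $w_{ij}$ be the weights of $f$, and put $t_i=\sum_jw_{ij}$. Then
$$f-f^{(b)}=\rho\sum_{i\ne b}t_i(\xi_i-\xi_b)+\frac18\sum_{i,j}\Big(w_{ij}-\frac{t_i}{k_i}\Big)\zeta_{ij}.\tag{A.1}$$
The signs are orthonormal under $\mu$. Each incomplete group has a zero weight, and at most $K$ groups are used. By the Cauchy–Schwarz inequality,
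$$\|f-f^{(b)}\|_\mu^2\ge\frac1{64K^2}\sum_{i\text{ incomplete}}t_i^2\ge\frac{\tau^2}{64K^3}.\tag{A.2}$$

Put $u=f/f^{(b)}$. Since $u\le3$,
$$\ln u\le u-1-(u-1)^2/18.\tag{A.3}$$
Under $P_a$, the $\zeta_{ij}$ are centered and independent of the $\xi_i$. Also $|P_a(\xi_i-\xi_b)|\le\eta$, $|1/f^{(b)}-1|\le4\rho/3$ and $\sum_{i\neq b}t_i\le\tau$. Hence
$$P_a(u-1)\le\rho\tau(\eta+3\rho)\le4\rho^2\tau.$$
The density of $P_a$ is at least $3/4$, and $f^{(b)}\le5/4$. So (A.2) and (A.3) give
$$L_a(f)-L_a(f^{(b)})\le4\rho^2\tau-c_K\tau^2.$$
Finally, if $b\neq a$, then $L_a(f^{(a)})-L_a(f^{(b)})=\eta\operatorname{artanh}\rho\ge\eta\rho$. $\square$

*Proof of Proposition 6.* Write $\varphi(z,y)=\varphi_H(z)\varphi_1(y)$. Let $S$ consist of the origin and the $2m$ points $x_i^\pm=(\sqrt\beta v_i,\pm2)$. These lie in $\mathcal B$ when $\beta<m$. Consider
$$D_{\beta,\varepsilon}(z,y)=F_\beta(z)\,e^{-y^2/2}\cosh2y+\varepsilon\,e^{-(|z|^2+y^2)/2}.$$
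For $\varepsilon>0$ this is a combination of Gaussians centered on $S$, with positive weights that are invariant under reflection.

(a) The function $2\tanh2y-y$ is strictly concave for $y>0$. It vanishes at zero with positive slope and tends to $-\infty$. Thus $e^{-y^2/2}\cosh2y$ has exactly two maximizers $\pm y_c$, both nondegenerate. By Proposition 3, $D_{\beta_c,0}$ has exactly $2(m+1)=2k$ global maximizers, all nondegenerate.

As $(\beta,\varepsilon)\to(\beta_c,0)$, the function $D_{\beta,\varepsilon}$ and its first two derivatives converge uniformly. By the implicit function theorem, each maximizer continues smoothly to a locally unique, nondegenerate local maximizer. For parameters close to $(\beta_c,0)$, all global maximizers are among these points. By symmetry under permutations and reflection, they have the form
$$\theta_0^\pm=(0,\pm y_0),\qquad\theta_i^\pm=(av_i,\pm y_1)\quad(1\le i\le m),$$
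where $(a,y_0,y_1)\to(a_c,y_c,y_c)$.

It remains to make the two heights equal. The difference $D_{\beta,\varepsilon}(\theta_1^+)-D_{\beta,\varepsilon}(\theta_0^+)$ vanishes at $(\beta_c,0)$. Its derivative in $\beta$ is positive there. Indeed, the motion of a critical point contributes nothing to this derivative, and at a critical point $z$ of $F_\beta$,
$$\partial_\beta\ln F_\beta(z)=|z|^2/(2\beta).$$
The implicit function theorem gives $\beta(\varepsilon)\to\beta_c$ for which the heights agree. Dividing by the common height gives (a). Each maximizer is a convex combination of points of $S$, so it lies in $\mathcal B$.

(b) Put
$$G^+=w\,\delta_{\theta_0^+}+\frac{1-w}m\sum_{i=1}^m\delta_{\theta_i^-}.$$
The first Gaussian is larger at $x_1^+$ than at $x_1^-$, and the others are smaller. So there is a unique $w\in(0,1)$ with $f^+(x_1^+)=f^+(x_1^-)$. By symmetry, $f^+=f^-$ on all of $S$.

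Full row rank persists under small perturbations, so it suffices to check it in the limit $\varepsilon=0$. Let $T$ be the $m\times k$ matrix with entries $\varphi_H(\sqrt{\beta_c}v_i-z)$, whose columns are indexed by $z=0,a_cv_1,\dots,a_cv_m$. Its last $m$ columns form a positive matrix with a constant diagonal and a smaller constant off the diagonal. Thus $T$ has rank $m$. The identity $F_{\beta_c}(a_cv_i)=1$ reads
$$\frac1m\sum_{j=1}^m\varphi_H(\sqrt{\beta_c}v_i-a_cv_j)=\varphi_H(\sqrt{\beta_c}v_i).\tag{A.4}$$
Hence $\ker T$ is spanned by $\omega=(1,-\frac1m,\dots,-\frac1m)$.

Let $(u^+,u^-)\in\ker\Phi$, where $u^\pm$ holds the coefficients of $\theta_0^\pm,\dots,\theta_m^\pm$. The rows $x_i^\pm$ give
$$\varphi_1(2-y_c)\,Tu^\pm+\varphi_1(2+y_c)\,Tu^\mp=0.$$
The two scalar factors are positive and different, so $Tu^+=Tu^-=0$. Thus $u^\pm=\lambda^\pm\omega$. The row of the origin gives
$$(\lambda^++\lambda^-)\big(\varphi_H(0)-\varphi_H(a_cv_1)\big)=0.$$
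So $\lambda^-=-\lambda^+$, and the kernel has dimension one.

(c) By (A.4), $w\to1/2$ as $\varepsilon\to0$. Therefore
$$\partial_yf^+(0)=wy_0\varphi(\theta_0^+)-(1-w)y_1\varphi(\theta_1^-)\longrightarrow\frac{y_c}2\varphi_1(y_c)\big(\varphi_H(0)-\varphi_H(a_cv_1)\big)>0.$$
Any sufficiently small $\varepsilon>0$ gives all three properties. $\square$

*Proof of Proposition 7.* The ratio $u=f_G/f^+$ is bounded on $S$, uniformly in $G$. Hence $\ln u\le u-1-c(u-1)^2$ there. Since $P_0u=\int D\,dG$,
$$\Gamma(G)\ge\int(1-D)\,dG+c\sum_{x\in S}\big(f_G(x)-f^+(x)\big)^2.\tag{A.5}$$
In particular, $\Gamma=\Gamma(G)\ge0$. By Proposition 6(a) and compactness, $1-D(\theta)\ge c\operatorname{dist}(\theta,\Theta)^2$ on $\mathcal B$.

Move each atom of $G$ to a nearest point of $\Theta$. The resulting distribution $\tilde G$ satisfies $W_1(G,\tilde G)\le C\sqrt\Gamma$. Let $\tilde w,w^+,w^-\in\mathbb R^\Theta$ be the weight vectors of $\tilde G,G^+,G^-$. Since $\varphi$ is Lipschitz, (A.5) gives $|\Phi(\tilde w-w^+)|\le C\sqrt\Gamma$.

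By Proposition 6(b), the kernel of $\Phi$ is spanned by $w^--w^+$. So for some real $\lambda$,
$$|\tilde w-(1-\lambda)w^+-\lambda w^-|\le C\sqrt\Gamma.$$
Because $G$ has at most $2k-1$ atoms, some coordinate of $\tilde w$ is zero. If it belongs to the support of $w^-$, then $|\lambda|\le C\sqrt\Gamma$. Otherwise it belongs to the support of $w^+$, and $|1-\lambda|\le C\sqrt\Gamma$. In either case $\tilde w$ is within $C\sqrt\Gamma$ of $w^+$ or of $w^-$. $\square$

*Proof of Proposition 8.* Put $\Lambda_G(y)=\ln f_G(0,y)$. For means in $\mathcal B$ and $|y|\le1$, the density $f_G(0,y)$ is bounded below. The derivatives of $\varphi$ up to order two are bounded and Lipschitz. Proposition 7 therefore gives
$$\|\Lambda_G-\Lambda_{G^b}\|_{C^2[-1,1]}\le C\,W_1(G,G^b)\le C\sqrt\Gamma.\tag{A.6}$$
The expected log-likelihood under $P_{\rho,\eta}$ is
$$L(f_G)=L_0(f_G)+p\Big[\frac{\Lambda_G(\rho)+\Lambda_G(-\rho)}2-\Lambda_G(0)\Big]+\frac{p\eta}2\big[\Lambda_G(\rho)-\Lambda_G(-\rho)\big].$$
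Subtract this from the same identity for $G^b$. Using (A.6) and $|\eta|\le\rho$, we obtain
$$L(f^b)-L(f_G)\ge\Gamma-C_1\rho^2\sqrt\Gamma.\tag{A.7}$$

Let $\bar G$ be the reflection of $G$. Since $P_0$ is invariant under reflection, the same identity gives
$$L(f_{\bar G})-L(f_G)=-p\eta\big[\Lambda_G(\rho)-\Lambda_G(-\rho)\big].\tag{A.8}$$
By Proposition 6(c) and (A.6), we can choose $\rho_0\le1$ and $\Gamma_0$ so that $b\Lambda_G'\ge c$ on $[-\rho_0,\rho_0]$ whenever $\Gamma\le\Gamma_0$. If also $b\ne\operatorname{sign}\eta$, then (A.8) is at least $c_1|\eta|\rho$.

This proves (b), because $f_{\bar G}\in\mathcal M_k$ in that case. For (a), apply the same bound to $G^b$, which has $\Gamma(G^b)=0$, and add (A.7). $\square$

*Proof of Proposition 9.* Use Section 4.2 with two groups of sizes $k$ and $\ell$, and with $K=\ell$. Take $P=P_1$, $\eta=n^{-1/2}$ and $\rho=c_0n^{-1/6}$. A mixture of $\ell$ components has at most one complete group. Constants below depend on $\ell$ but not on $c_0$.

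Let $W$ be the vector of all signs, so that $P(WW^\top)=I$. Consider the events
$$P_n(\xi_2-\xi_1)\ge n^{-1/2},\qquad|(P_n-P)(W/f^{(1)})|\le Cn^{-1/2},\qquad P_n(WW^\top)\succeq I/2.$$
The variable $\sqrt nP_n(\xi_2-\xi_1)$ converges in law to $N(-1,2)$, so the first event has limiting probability above $0.07$. By Chebyshev's inequality, the other two hold together with probability at least $0.98$ for large $C$ and $n$. All three then hold with probability at least $0.05$.

Suppose that they hold, and let $f\in\mathcal M_\ell$ have $b=1$. By (A.1), $f-f^{(1)}=\langle z,W\rangle$ for some vector $z$, and (A.2) gives $\tau\le C|z|$. Applying (A.3) to the sample,
$$L_n(f)-L_n(f^{(1)})\le4\rho^2\tau+C|z|n^{-1/2}-c|z|^2\le C(\rho^4+1/n).$$
On the other hand, $L_n(f^{(2)})-L_n(f^{(1)})\ge\rho n^{-1/2}$. For small $c_0$ and large $n$ the latter is larger, so every maximizer has $b=2$. Proposition 5 gives
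$$E\operatorname{Reg}(\tilde f)\ge0.05\,\eta\rho-C\rho^4\ge c_\ell\,n^{-2/3}.\qquad\square$$

*Proof of Proposition 10.* For the upper bound put $h=(Y-\hat f)^2-(Y-f^*)^2$. Then $|h|\le4$ and $|h|\le4|\hat f-f^*|$. Repeat the proof of Proposition 2, rounding the weights to multiples of $1/(kn)$ and taking $\kappa=\lambda\le1/8$. With probability at least $1-1/n$,
$$Ph\le P_nh+2\lambda P_nh^2+\frac{C_k\ln M}{\lambda n}.$$

Let $s\ge1$, and define $A$ and $A_1$ as in Proposition 4 and its proof. Comparison with the midpoint gives $P_n(\hat f-\hat f_1)^2\le2A_1$. At each point, the random function $f_J$ has mean $\hat f_1+t\sigma(f^*-\hat f_1)$ and variance at most $4t^2\sigma(1-\sigma)$. Hence
$$A_1\ge t\sigma(A_1-A)+t\sigma(1-t\sigma)P_n(f^*-\hat f_1)^2-4t^2\sigma(1-\sigma).$$
For $t\le1/2$ these inequalities give $P_nh^2\le CA/(t\sigma)+Ct(1-\sigma)$. Taking $\lambda=ct\sigma$, we conclude as in the proof of Theorem 1. For $s=0$, use $P_nh\le0$ and $h^2\le16$.

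For the lower bound take $X\sim\mu$ and the dictionary $q_{ij}-1$, so that the group averages are now $f^{(i)}=\rho\xi_i$. Under the $a$-th distribution let $Y=\pm1$ have conditional mean $\eta\xi_a$. Its divergence from the law with $\eta=0$ is at most $\eta^2$. For $\ell<2k$, (A.1) and (A.2) give
$$L_a(f)-L_a(f^{(b)})=2\langle\eta\xi_a-\rho\xi_b,\,f-f^{(b)}\rangle_\mu-\|f-f^{(b)}\|_\mu^2\le4\rho^2\tau-c_K\tau^2.$$
Also $L_a(f^{(a)})-L_a(f^{(b)})=2\eta\rho$ for $b\neq a$. So Proposition 5 holds, and the proof of Theorem 3 applies.

For arbitrary $\ell$ take $\rho=\eta$. The regret is then $\|\hat f-\eta\xi_a\|_\mu^2$. It is at least $\eta^2/2$ whenever the nearest $\eta\xi_i$ to the output is wrong, and Fano's inequality finishes the proof. $\square$

## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[2] P. Bartlett, T. Linder and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inform. Theory* 44, 1998.

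[3] O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[4] A. Dalalyan and M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Math. Stat. Learn.* 1, 2018.

[5] H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* 49, 2013.

[6] R. S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Process. Appl.* 35, 1990.

[7] S. Gaïffas and G. Lecué. Hyper-sparse optimal aggregation. *J. Mach. Learn. Res.* 12, 2011.

[8] A. Juditsky, P. Rigollet and A. Tsybakov. Learning by mirror averaging. *Ann. Statist.* 36, 2008.

[9] W. S. Lee, P. Bartlett and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* 44, 1998.

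[10] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43, 2015.

[11] J. Q. Li and A. Barron. Mixture density estimation. *NIPS*, 1999.

[12] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[13] B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.

[14] K. Lounici. Generalized mirror averaging and D-convex aggregation. *Math. Methods Statist.* 16, 2007.

[15] A. Rakhlin, D. Panchenko and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM Probab. Stat.* 9, 2005.

[16] J. Soloff, A. Guntuboyina and B. Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. Ser. B* 87, 2025.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] S. Vijaykumar. Localization, convexity, and star aggregation. *NeurIPS*, 2021.
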